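# Time Domain Ensembles of One Neuron Match Online Learners of Any Fixed Width on Gaussian Inputs with Linearly Many Examples

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A time domain ensemble combines copies of one student taken at different times. We show that it can learn teachers that the student cannot represent. The student is a single neuron, trained online from zero with a small constant learning rate. The ensemble is a linear combination of its past outputs, with preset offsets and least squares weights.

Let the inputs be $N$ dimensional standard Gaussian vectors, and let the labels be bounded and depend on a fixed number of projections. For every such teacher and almost every draw of a fixed random loss function, $O(N)$ examples bring the ensemble arbitrarily close to an explicit error level. No fixed number of interacting students with bounded Lipschitz rules and a Lipschitz readout can beat that level with $O(N)$ examples. With the ordinary squared loss, the ensemble reaches the noise level for almost every soft committee machine. A space domain ensemble of students sharing one smooth rule stays at or above the error of the best single neuron.

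If the rule may change in time, we also prove a version for all input distributions with bounded second moment matrix, where the competitors start from a zero first layer. Our constants are independent of $N$, but we do not estimate them.

*Keywords*: ensemble learning, online learning, generalization error, unlearnable rule, multi-index model

## 2 Introduction

In online learning a student sees each example once, changes its weights and discards the example. If the teacher is more complex than the student, no value of the weights reproduces the teacher, and the rule is called unlearnable. The standard case is a network with too few hidden units [1]. The standard remedy is to add units.

Ensemble learning suggests another remedy, which is to combine many small students. Miyoshi, Hara and Okada studied this for a committee machine teacher [2]. Miyoshi, Uezu and Okada [3] then proposed to combine copies of one student at different times, which they called brothers. Their motivation was the unlearnable case, but the model they solved was linear. In it, with unit learning rate and equal noise variances, the time domain ensemble has half the limiting error of the space domain ensemble. A sequel [4] treated a nonlinear teacher by averaging the weights of the brothers, so the ensemble was again one perceptron. These papers leave open how much of an unlearnable rule the brothers can learn.

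Averages along a trajectory have since been used in several ways. The voted perceptron [5], which is older, and snapshot ensembles [6] combine outputs. Babichev and Bach [7] showed that averaged outputs can beat the best single student, by an amount of the order of the learning rate. Wei, Damian and Lee [8] recovered one teacher direction by averaging weights. Du, Ren, Suciu and Wang [9] replaced a wide network by one neuron that interacts with its own past, so that the ensemble takes part in training.

Teachers that depend on a few projections of the input have been studied separately. Their directions can be found one after another, each becoming visible once earlier ones are known. Abbe, Boix-Adserà and Misiakiewicz [10] proved this for wide networks and generic Boolean teachers of staircase form. Dandi et al. [11] treated Gaussian inputs, and Joshi, Misiakiewicz and Srebro [12] treated general losses. Troiani et al. [13] and Damian, Lee and Bruna [14] identified the directions that message passing and spectral methods can find. These methods train many neurons or keep the directions already found. It is natural to expect that a student with one weight vector cannot do the same.

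In this paper we show that it can. The student never consults its brothers during training. For Gaussian inputs and bounded labels, we determine the error that its time domain ensemble reaches with $O(N)$ examples under a generic fixed rule. This error is also the limit for any fixed number of interacting students with bounded Lipschitz rules and a Lipschitz readout (Theorems 1 and 2). For almost every soft committee machine, the ordinary gradient rule reaches the noise level (Theorem 3). If the rule may change in time, a schedule adapted to such a teacher gives a learning curve of order $1/t$ (Theorem 4). A schedule that knows nothing about the data matches bounded gradient computations started from zero, on every input distribution with bounded second moment matrix (Theorem 5). We end by comparing with the space domain (Theorem 6).

## 3 Model

The examples $(x^m,y^m)\in\mathbb R^N\times\mathbb R$ are independent and identically distributed. Throughout,
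$$
E[xx^{\mathsf T}]\preceq I,\qquad |y|\le Y. \tag{1}
$$
The normalization of [3] is obtained by replacing $x$ with $x/\sqrt N$ and the weights $J$ with $\sqrt N J$.

Except in Theorem 5, the results concern a **Gaussian teacher**. This means that $x\sim\mathcal N(0,I)$ and that the law of $y$ given $x$ depends only on the projection $z$ of $x$ onto an $M$ dimensional subspace. We identify that subspace with $\mathbb R^M$ and write $x=z+x_\perp$. The number $M$ and the law of $(z,y)$ do not depend on $N$. The student does not know the subspace.

A **rule** is a bounded measurable function $f(u,y)$ that is Lipschitz in $u$, uniformly in $y$. It is **smooth** if each of its derivatives in $u$ is bounded. The student is one vector, updated by
$$
J^{m+1}=J^m+\frac{\eta}{N}\,f(J^m\cdot x^m,y^m)\,x^m,\qquad J^0=0. \tag{2}
$$
This is the gradient method for the loss $-\int f\,du$. The learning rate $\eta$ is constant, and $1/\eta$ is a positive integer.

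Put $\tau=\eta m/N$. A **schedule** is a finite list of rules $f_1,\dots,f_S$, where $f_i$ is used while $i-1\le\tau<i$. A fixed rule is the case $S=1$. Training uses $tN$ examples, where $t=S/\eta$.

Let $g(u)=\operatorname{erf}(u/\sqrt2)$. Given times $\tau_k\in[0,S]$ and offsets $\theta_k$, the ensemble of $K$ brothers is
$$
F(x)=\sum_{k=1}^K C_k\,g(J^{m_k}\cdot x+\theta_k),\qquad m_k=\lfloor \tau_kN/\eta\rfloor. \tag{3}
$$
Unlike [3], we allow offsets and weights of either sign. Unless stated otherwise, the weights minimize the squared error on $n$ further examples, subject to $\sum_k|C_k|\le\Lambda$. For a fixed rule, $(\tau_k,\theta_k)_{k\ge1}$ is any dense sequence in $[0,1]\times\mathbb R$, chosen in advance.

## 4 Theory

### 4.1 Generalization error

The generalization error of a predictor $F$ is $\epsilon_g(F)=\frac12E(y-F(x))^2$, where the mean is over a new example. We write $E\epsilon_g$ for its mean over the training examples.

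Consider a Gaussian teacher. For a subspace $W\subset\mathbb R^M$, let $z_W$ be the projection of $z$ onto $W$, and put
$$
\epsilon(W)=\tfrac12E\big(y-E[y\mid z_W]\big)^2 .
$$
No function of $(z_W,x_\perp)$ has a smaller error, since $x_\perp$ is independent of $(z,y)$. The noise level is $\epsilon_{\min}=\epsilon(\mathbb R^M)$. The error of the best single neuron, with any output function, is $\epsilon_1=\inf_v\epsilon(\mathbb Rv)$.

The mean update of a rule is
$$
V_f(J)=E[f(J\cdot x,y)\,x].
$$
For $r\in\mathbb R^M$ it equals $E[f(r\cdot z,y)z]\in\mathbb R^M$, which does not depend on $N$. We also use the vector fields
$$
r\mapsto E[h(y)(r\cdot z)^jz],\qquad h\text{ bounded}.
$$
They are homogeneous polynomials of degree $j$ and form a finite dimensional space $\mathcal V_j$. Polynomials are dense in $L^2(y)$, so polynomial $h$ already give all of $\mathcal V_j$.

Call $W$ **closed** if $E[z\mid y,z_W]\in W$ almost surely. A vector field $V$ **preserves** $W$ if $V(W)\subset W$.

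**Lemma 1.** *A subspace is closed if and only if every $V_f$ preserves it. A closed subspace is preserved by every field in every $\mathcal V_j$. If $W\ne\{0\}$ is not closed, then for arbitrarily large $j$ some field in $\mathcal V_j$ does not preserve $W$. If $\{0\}$ is not closed, then $\mathcal V_0\neq\{0\}$.*

*Proof.* If $W$ is closed, conditioning on $(y,z_W)$ shows that all these fields preserve it. Conversely, suppose that every $V_f$ preserves $W$, and let $e\perp W$. The rules $h(y)\cos u$ and $h(y)\sin u$ give $E[h(y)\exp(iv\cdot z)\,e\cdot z]=0$ for all $v\in W$. By uniqueness of Fourier transforms, $E[e\cdot z\mid y,z_W]=0$.

Now suppose that $W\neq\{0\}$ is preserved by $\mathcal V_j$ for all $j\ge j_0$. Take $0\ne v\in W$ and $e\perp W$. The function $(v\cdot z)^{j_0}E[e\cdot z\mid y,v\cdot z]$ is orthogonal to all polynomials in $(y,v\cdot z)$. These are dense in $L^2$, because the pair has exponential moments. Since $v\cdot z\ne0$ almost surely, we get $E[e\cdot z\mid y,v\cdot z]=0$, and hence also $E[e\cdot z\mid y]=0$. So every $V_f$ preserves $W$, and $W$ is closed. The last assertion follows from the definition. ∎

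By Lemma 1, intersections of closed subspaces are closed. Let $U$ be the smallest closed subspace, and put
$$
\epsilon_*=\epsilon(U).
$$
This is the subspace obtained by iterating the first order steps of [13, 14].

For example, let $y=\pm1$ and $E[y\mid z]=M^{-1}\sum_{j\le M}g(z_1)\cdots g(z_j)$. The label alone reveals only the first direction. Each further direction appears once the earlier ones are known, so $U=\mathbb R^M$.

A **form** is a homogeneous polynomial. Call a curve in $W$ **full in $W$** if no nonzero form on $W$ vanishes on it. The next lemma is a version of the density criterion for ridge functions due to Vostrecov and Kreines; see [15].

**Lemma 2.** *Let $r:[0,1]\to W$ be continuous and full in $W$, and let $(\tau_k,\theta_k)$ be dense in $[0,1]\times\mathbb R$. Then the functions $g(r(\tau_k)\cdot z+\theta_k)$ span a dense subspace of $L^2(z_W)$.*

*Proof.* Let $\phi(z_W)$ be orthogonal to all of them. By continuity, it is orthogonal to $g(r(\tau)\cdot z+\theta)$ for every $\tau$ and $\theta$. Fix $\tau$ and consider the signed measure $\nu(A)=E[\phi\,\mathbf 1\{r(\tau)\cdot z\in A\}]$. Differentiation in $\theta$ shows that its convolution with a Gaussian is zero, so $\nu=0$.

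Thus, for every $d$, the form $v\mapsto E[\phi\,(v\cdot z)^d]$ vanishes on the curve, and therefore on $W$. The powers $(v\cdot z)^d$ span the polynomials in $z_W$, so $\phi=0$. ∎

### 4.2 Differential equations for order parameters

The **flow** of a schedule is the solution of
$$
\frac{dr}{d\tau}=V_{f_i}(r)\quad(i-1\le\tau<i),\qquad r(0)=0. \tag{4}
$$
For a Gaussian teacher it stays in $U$, and its coordinates are the usual overlaps with the teacher.

**Lemma 3.** *Assume only (1). There is a constant $c_1$, depending only on the schedule, such that*
$$
E\max_k\|J^{m_k}-r(\tau_k)\|^2\le c_1\eta. \tag{5}
$$
*If $F_0(x)=\sum_kC^0_k\,g(r(\tau_k)\cdot x+\theta_k)$ with $\sum_k|C^0_k|\le\Lambda$, then the fitted ensemble satisfies*
$$
E\epsilon_g(F)\le\epsilon_g(F_0)+\Lambda(Y+\Lambda)\sqrt{c_1\eta}+\frac{(Y+\Lambda)^2(K+1)}{\sqrt n}. \tag{6}
$$

*Proof.* Let $c$ bound the rules and their Lipschitz constants. By (1) and the Cauchy–Schwarz inequality,
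$$
\|E[\phi\,x]\|\le (E\phi^2)^{1/2} \tag{7}
$$
for every random variable $\phi$. So each $V_{f_i}$ is bounded by $c$ and is $c$-Lipschitz.

Equation (2) is the Euler scheme for (4) with step $\eta/N$, plus martingale increments. There are $SN/\eta$ increments, each of mean square at most $c^2\eta^2/N$. Doob's inequality bounds the mean square of their largest partial sum by $4Sc^2\eta$. The discretization error is $O(\eta/N)$. Gronwall's inequality gives (5).

Since $|g|\le1$ and $|g'|\le1$, replacing $r(\tau_k)$ by $J^{m_k}$ in $F_0$ costs at most the second term of (6). Next, condition on the brothers. The functions $y/Y$ and $g(J^{m_k}\cdot x+\theta_k)$ are bounded by one. The largest deviation of their $(K+1)^2$ empirical products from the means has expectation at most $(K+1)/\sqrt n$. Multiplied by $\frac12(Y+\Lambda)^2$, this deviation bounds the difference between empirical and true errors for all admissible weights. Using it twice gives the third term. ∎

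We say that a fixed rule **attains** the level $e$ if the following holds. For every $\gamma>0$ there are $K,\Lambda,n$ and $\eta_0>0$ such that
$$
E\epsilon_g(F)\le e+\gamma\qquad\text{for all }\eta\le\eta_0\text{ and all }N\ge M .
$$
For fixed $\eta$, the number of examples used is $N/\eta+n=O(N)$. Lemmas 2 and 3 give the criterion
$$
\text{the flow is full in }W\ \Longrightarrow\ \text{the rule attains }\epsilon(W). \tag{8}
$$

### 4.3 Solutions for a fixed rule

Fullness can be tested at $\tau=0$. Choose a basis of the forms of degree $d$ on $W$. For a smooth curve $r$, let $\mathsf A_d$ be the matrix whose rows are the sequences of Taylor coefficients of $p(r(\tau))$ at $\tau=0$, as $p$ runs over the basis.

If every $\mathsf A_d$ has a nonzero maximal minor, the curve is full. Conversely, if the curve is analytic and no nonzero form of degree $d$ vanishes on it, then $\mathsf A_d$ has such a minor. For a solution of $r'=V(r)$, $r(0)=0$, each minor is a polynomial in finitely many Taylor coefficients of $V$. So one example for each $d$ suffices to prove a generic statement. A related argument, for a one parameter family of neurons and generic Boolean teachers, appears in [10].

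Let $f_0$ be any smooth rule, let $\delta>0$, and let $\xi_{ab}$ be independent standard Gaussian numbers. Define
$$
f(u,y)=f_0(u,y)+\delta\,e^{-u^2/2}\sum_{a,b\ge0}\xi_{ab}\frac{y^au^b}{a!\,b!}. \tag{9}
$$
The numbers $\xi_{ab}$ are drawn once, before learning. Almost surely $\xi_{ab}=O(2^{a+b})$, so $f$ is a smooth rule.

**Lemma 4.** *For every Gaussian teacher, the flow of (9) is almost surely full in $U$.*

*Proof.* The case $U=\{0\}$ is trivial. Otherwise fix $d\ge1$. We construct one polynomial field whose solution lies in the zero set of no nonzero form of degree $d$. The idea is to steer the student by changing its length, and then to use the length as a clock.

*Step 1: one polynomial field generates $U$.* Start with $W_0=\{0\}$. If $W_i$ is a proper subspace of $U$, it is not closed. Lemma 1 gives $j$, $V_j\in\mathcal V_j$ and $v\in W_i$ with $V_j(v)\notin W_i$. Put $W_{i+1}=W_i+\mathbb RV_j(v)\subset U$. We take $j=0$ at the first step, and afterwards take $j$ larger than all degrees used before. The process ends at $U$.

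Let $V=\sum_jV_j$ be the sum of the chosen fields. Its homogeneous components are the $V_j$, and $V(0)\ne0$. By induction on $i$, any subspace preserved by all these components contains every $W_i$, and hence contains $U$.

*Step 2: steering by dilations.* Allow two moves in $U$. One is to follow $V$ forward for any time for which the solution exists. The other is to multiply the position by a positive number. Fix a starting point, and let $\mathcal I$ be the ideal of polynomials on $U$ that vanish at all points reachable from it. We claim that $\mathcal I=\{0\}$.

The first move shows that $p\in\mathcal I$ implies $V\cdot\nabla p\in\mathcal I$. The second shows that $\mathcal I$ contains the homogeneous components of its elements. Consequently each operator $V_j\cdot\nabla$ maps $\mathcal I$ into itself.

Consider the subspace $W=\{v\in U:\partial_v\mathcal I\subset\mathcal I\}$. Taking the commutator of $V_j\cdot\nabla$ with $\partial_v$ a total of $j$ times gives $j!\,\partial_{V_j(v)}$. So each $V_j$ preserves $W$, and $W=U$ by Step 1. Thus $\mathcal I$ is stable under all derivatives. If it were nonzero, it would contain a nonzero constant, which is impossible. This proves the claim.

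Now start from $0$. As long as some nonzero form of degree $d$ vanishes at all the points selected so far, move to a point where it does not vanish and select that point. The claim makes this possible from any position. Each selection lowers the dimension of the space of such forms. After finitely many moves, no nonzero form of degree $d$ vanishes at all selected points. This condition is the nonvanishing of a determinant, so it survives small changes of the points.

*Step 3: removing the dependence on time.* Write the path of Step 2 as $e^{A(\tau)}w(\tau)$, where the step function $A$ records the dilations. Then $w$ is continuous and
$$
w'=e^{-A(\tau)}V(e^{A(\tau)}w),\qquad w(0)=0. \tag{10}
$$
Dilations do not affect the vanishing of a form, so no nonzero form of degree $d$ vanishes on $w$.

Approximate $A$ almost everywhere on this finite time interval by uniformly bounded polynomials. By Gronwall's inequality the solutions of (10) converge uniformly. We may therefore assume that $A$ is a polynomial. Then $w$ is analytic, and no nonzero form of degree $d$ vanishes on $w([0,\tau_0])$, however small $\tau_0>0$ is.

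The curve $r=e^Aw$ has the same property, and solves
$$
r'=V(r)+A'(\tau)\,r,\qquad r(0)=0.
$$
Since $r'(0)=V(0)\ne0$, the length $\|r(\tau)\|$ has a derivative bounded away from zero on a short interval $[0,\tau_0]$. On that interval $A'(\tau)=\alpha(\|r(\tau)\|)$ for some Lipschitz function $\alpha$ on $[0,\infty)$. Thus $r$ solves the autonomous equation
$$
r'=V(r)+\alpha(\|r\|)\,r .
$$
Approximate $\alpha$ uniformly on $[0,\|r(\tau_0)\|+1]$ by polynomials in $\|r\|^2$. The solutions again converge uniformly on $[0,\tau_0]$. Moreover,
$$
E[(r\cdot z)^{2j+1}z]=(2j+1)!!\,\|r\|^{2j}r,
$$
so $\|r\|^{2j}r\in\mathcal V_{2j+1}$. We have obtained a polynomial field with components in the spaces $\mathcal V_j$, for whose solution $\mathsf A_d$ has a nonzero maximal minor.

*Step 4: the random rule.* For some $D$, this minor is a nonzero polynomial on $\mathcal V_0\times\dots\times\mathcal V_D$. For the rule (9), the Taylor term of $V_f$ of degree $j$ is
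$$
\frac1{j!}E\big[\partial_u^jf(0,y)\,(r\cdot z)^jz\big]\in\mathcal V_j .
$$
These terms, for $j\le D$, form a Gaussian vector. The expansion of $e^{-u^2/2}y^au^b$ in $u$ begins with $y^au^b$. By triangularity, the contributions of these functions span $\mathcal V_0\times\dots\times\mathcal V_D$. The Gaussian vector therefore has a density, and the minor is almost surely nonzero. There are only countably many $d$, so the lemma follows. ∎

For the soft committee machine no perturbation is needed. This teacher has
$$
E[y\mid x]=\sum_{i=1}^Ma_i\,g(B_i\cdot x),\qquad T_{ij}=B_i\cdot B_j, \tag{11}
$$
where $T$ is positive definite. The gradient rule for the squared loss is
$$
f(u,y)=(y-g(u))\,g'(u). \tag{12}
$$

**Lemma 5.** *Fix nonzero $a_1,\dots,a_M$. The flow of (12) is full in $\mathbb R^M$ for Lebesgue almost every positive definite $T$, and also for almost every positive diagonal $T$.*

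*Proof.* Put $b_i=B_i/\sqrt{1+T_{ii}}$ and $G_{ij}=b_i\cdot b_j$. We use the order parameters $s_i=b_i\cdot r$ and $Q=\|r\|^2$. The $s_i$ are linear coordinates on $\mathbb R^M$. Up to a constant, the error of the student alone is [1]
$$
\ell(s,Q)=\frac1\pi\arcsin\frac Q{1+Q}-\frac2\pi\sum_ia_i\arcsin\frac{s_i}{\sqrt{1+Q}} .
$$
Equation (4) is its gradient flow in $r$, so
$$
s'=-G\nabla_s\ell-2(\partial_Q\ell)\,s,\qquad Q'=-2s\cdot\nabla_s\ell-4Q\,\partial_Q\ell, \tag{13}
$$
with $s(0)=0$ and $Q(0)=0$. These equations make sense for every symmetric $G$, and the Taylor coefficients of $s$ are polynomials in $G$.

The map $T\mapsto G$ is a diffeomorphism onto an open set, and the same holds within the diagonal matrices. So it suffices to find, for each $d$, one real diagonal $G$ at which $\mathsf A_d$ has a nonzero maximal minor. This $G$ need not come from a teacher.

Take $G=\kappa^{-1}\operatorname{diag}(\pi\lambda_i/(2a_i))$ and replace $\tau$ by $\kappa\tau$. The Taylor coefficients become polynomials in $\kappa$ and $\lambda$. At $\kappa=0$ the equations reduce to
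$$
Q=0,\qquad s_i'=\lambda_i(1-s_i^2)^{-1/2}.
$$
The solution is $s_i=Z(\lambda_i\tau)$, where
$$
2\tau=\arcsin Z(\tau)+Z(\tau)\sqrt{1-Z(\tau)^2}.
$$
Since $\arcsin$ is not an algebraic function, neither is $Z$.

We choose $\lambda_1,\dots,\lambda_M$ in turn so that $\tau,Z(\lambda_1\tau),\dots,Z(\lambda_M\tau)$ are algebraically independent. Suppose that $\lambda_1,\dots,\lambda_{i-1}$ have been chosen, and fix an integer $q$. Let $w_a$ list the monomials of degree at most $q$ in $Z(\lambda_1\tau),\dots,Z(\lambda_{i-1}\tau)$.

The functions $\tau^jZ(\tau)^l$ with $j,l\le q$ are linearly independent. Their span has a basis $\zeta_b(\tau)=\tau^{e_b}+O(\tau^{e_b+1})$ with distinct exponents $e_b$. The Taylor coefficients of
$$
w_a(\tau)\,\lambda^{-e_b}\zeta_b(\lambda\tau) \tag{14}
$$
are polynomials in $\lambda$. At $\lambda=0$ these functions become $w_a\tau^{e_b}$, which are linearly independent by induction. So the functions (14) are independent for all but finitely many $\lambda$. For $\lambda\neq0$, this is equivalent to independence of the functions $w_a\tau^jZ(\lambda\tau)^l$. We take $\lambda_i\ne0$ outside the exceptional sets of all $q$.

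With these $\lambda_i$, the matrix $\mathsf A_d$ has a nonzero maximal minor at $\kappa=0$. The same minor is nonzero for some $\kappa\ne0$, which gives the required $G$. ∎

### 4.4 Solutions for a schedule

A schedule lets one vector do the work of several. The device is to add a vector, use it and subtract it again. It resembles the register programs of Ben-Or and Cleve [16] and catalytic computation [17]. It and Step 2 above are also related to commutator arguments in control theory [18].

Fix a class of distributions $P$ satisfying (1), possibly of different dimensions. For a schedule, let $\Phi^P(J)$ be the endpoint of its flow when started from $J$. Call a uniformly bounded family of vectors $w=(w^P)$ **addable** if, for all $\lambda\in\mathbb R$ and $\rho,\gamma>0$, one schedule satisfies
$$
\|\Phi^P(J)-J-\lambda w^P\|\le\gamma\qquad\text{for all }P\text{ and all }\|J\|\le\rho .
$$
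Zero is addable. By concatenating schedules we see that addable families form a vector space. This space is closed under limits that are uniform in $P$.

**Lemma 6.** *If $w$ is addable and $f$ is a rule, then $V_f(w)$ is addable. For $\lambda$ in a bounded interval, the schedules can be chosen so that the endpoint is continuous in $(\lambda,J)$.*

*Proof.* Let $\gamma\le1$, and let $c$ bound $\lambda f$ and its Lipschitz constant for all $\lambda$ in the interval. For a large number $R$, use three stages.

1. Add $Rw$, with error at most $\gamma/3$.
2. Run the rule $\lambda f(u/R,y)$ for unit time.
3. Add $-Rw$, with error at most $\gamma/3$ on the ball of radius $\rho+1+c+R\sup_P\|w^P\|$.

In the second stage the velocity at position $r$ is $\lambda V_f(r/R)$, of length at most $c$. Throughout that stage,
$$
\|r/R-w\|\le(\rho+1+c)/R.
$$
So the displacement differs from $\lambda V_f(w)$ by at most $c(\rho+1+c)/R$. Choose $R$ to make this at most $\gamma/3$. Only the second stage depends on $\lambda$, and flows depend continuously on parameters and initial conditions. ∎

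## 5 Results and Discussion

Lemma 4 and criterion (8) give the main result.

**Theorem 1.** *Fix any Gaussian teacher, any smooth rule $f_0$ and any $\delta>0$. For almost every draw of the rule (9), the time domain ensemble of one student attains $\epsilon_*$. In particular, it attains the noise level whenever $U=\mathbb R^M$.*

The rule uses no knowledge of the teacher, not even $M$, and it may be an arbitrarily small perturbation of (12). The numbers $K,\Lambda,n,\eta_0$ depend on the accuracy, the teacher, the rule and the sequence $(\tau_k,\theta_k)$.

We next show that more students cannot improve on $\epsilon_*$. Consider $p$ students that interact through
$$
J_i^{m+1}=J_i^m+\frac1N\Big[f_i^m(J_1^m\cdot x^m,\dots,J_p^m\cdot x^m,y^m)\,x^m+\sum_{j=1}^p\lambda^m_{ij}J_j^m\Big]. \tag{15}
$$
The functions $f_i^m$ and the numbers $\lambda_{ij}^m$ may depend on the past. They are bounded by a constant $c$, and $f_i^m$ is $c$-Lipschitz in its first $p$ arguments. Each $J_i^0$ is zero or is drawn from $\mathcal N(0,I/N)$. The first layer of a network of any depth obeys (15) under online gradient descent with weight decay, whenever the backpropagated errors satisfy these bounds.

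The obstruction below is of a known kind [10, 13]. We prove it in the form that we need.

**Theorem 2.** *Fix a Gaussian teacher and numbers $p,c,t,K$. Take $K$ of the vectors $J_i^m$ from (15), at prescribed steps $m\le tN$. Let $F$ be any $c$-Lipschitz function of their inner products with $x$, possibly chosen from the data. Then*
$$
E\epsilon_g(F)\ge\epsilon_*-O(N^{-1/2}).
$$

*Proof.* Let $\Pi$ be the projection onto the orthogonal complement of $U$ within $\mathbb R^M$, and put $D_m=\sum_i\|\Pi J_i^m\|^2$. Then $ED_0=O(1/N)$.

If each $J_j^m$ inside $f_i^m$ is replaced by $(I-\Pi)J_j^m$, then $f_i^m$ becomes a function of $(y,z_U,x_\perp)$. Since $U$ is closed, the mean of $f_i^m\,\Pi x$ is then zero. By (7), the conditional mean of $\Pi(J_i^{m+1}-J_i^m)$ therefore has length $O(\sqrt{D_m}/N)$. Its conditional mean square is $O((1+D_m)/N^2)$. Hence, for a constant $c'$,
$$
ED_{m+1}\le(1+c'/N)\,ED_m+c'/N^2,
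$$
and $ED_m=O(1/N)$ for $m\le tN$.

Applying $I-\Pi$ to the $K$ selected vectors thus changes $F$ by $O(N^{-1/2})$ in root mean square. The resulting predictor is a function of $(z_U,x_\perp)$, so its error is at least $\epsilon_*$. ∎

Theorem 2 also applies to the ensemble (3). So $\epsilon_*$ is the exact limit for one student and for any fixed number of them.

For the classical unlearnable model, Lemma 5 and (8) give a result without any perturbation.

**Theorem 3.** *Let the teacher be the soft committee machine (11), with Gaussian inputs, bounded labels, any $M$ and any nonzero $a_i$. Let one student follow the gradient rule (12). For almost every positive definite $T$, and for almost every positive diagonal $T$, its time domain ensemble attains the noise level $\epsilon_{\min}$.*

Some exceptions are unavoidable. Take $M\ge2$, $T=I$, $a_i=1$ and no noise. By permutation symmetry the line through $B_1+\dots+B_M$ is closed. Theorem 2 then keeps all learners of the form (15) away from zero error for $O(N)$ steps.

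Theorems 1 and 3 give no rate. A schedule designed for the law of $(z,y)$ gives one, with one brother for each hidden unit of the teacher.

**Theorem 4.** *Suppose that a Gaussian teacher has $E[y\mid z]=\sum_{k=1}^Ka_k\,g(B_k\cdot z+\theta_k)$ with all $B_k\in U$. There are a schedule, times $\tau_k$ and a constant $c$, depending on this representation and on the law of $(z,y)$ but not on $N$ or on the position of the subspace, such that the ensemble (3) with $C_k=a_k$ satisfies*
$$
E\epsilon_g(F)-\epsilon_{\min}\le c/t .
$$
*Here $tN=SN/\eta$ is the number of examples.*

*Proof.* Apply Lemma 6 to this teacher. The addable vectors in $\mathbb R^M$ form a subspace preserved by every $V_f$, so they include $U$. The span of the vectors $V_f(w)$ with $w\in U$ is contained in $U$ and is preserved by every $V_f$, so it equals $U$. Choose a basis $v_i=V_{f_i}(w_i)$ of $U$.

Let $J$ and $J+\sum_i\lambda_i^*v_i$ be any two points of $U$. For $\|\lambda-\lambda^*\|_\infty\le1$, add the vectors $\lambda_iv_i$ in turn by Lemma 6. The flow stays in $U$. With sufficient accuracy, its endpoint is
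$$
J+\sum_i(\lambda_i+e_i(\lambda))\,v_i,
$$
where $e$ is continuous and $\|e(\lambda)\|_\infty\le1$. Brouwer's theorem gives a fixed point of $\lambda\mapsto\lambda^*-e(\lambda)$. So a schedule joins the two points exactly.

Hence there is a schedule whose flow visits $B_1,\dots,B_K$ at some times $\tau_1,\dots,\tau_K$. By (5), the mean excess error is at most $\frac12(\sum_k|a_k|)^2c_1\eta$, and $\eta=S/t$. ∎

For the teachers of Theorem 3 the flow is full in $\mathbb R^M$ and stays in $U$, so $U=\mathbb R^M$. Theorem 4 then applies with $K=M$ and zero offsets.

Schedules also remove the assumptions on the inputs and the teacher. A **gradient program of size $L$** consists of functions $\phi_j:\mathbb R^{j-1}\times[-1,1]\to\mathbb R$ for $j=1,\dots,L$, and a function $\Psi:\mathbb R^L\to\mathbb R$. All of them are bounded by $L$ and are $L$-Lipschitz. On a distribution $P$ the program computes
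$$
w_j=E\big[\phi_j(w_1\cdot x,\dots,w_{j-1}\cdot x,y)\,x\big]
$$
and predicts $\Psi(w_1\cdot x,\dots,w_L\cdot x)$. Let $e_L(P)$ be the infimum of the errors of such programs. The program may be chosen with full knowledge of $P$.

This covers a fixed number of population gradient steps on any network whose first layer starts at zero, provided that its output and backpropagated errors are bounded and Lipschitz. The biases and upper layers are absorbed into $\phi_j$ and $\Psi$.

**Theorem 5.** *For every $L$ and $\gamma>0$ there are a schedule, times, offsets and numbers $K,\Lambda,n,\eta_0$ with the following property. For every $N$, every distribution $P$ with $E[xx^{\mathsf T}]\preceq I$ and $|y|\le1$, and every $\eta\le\eta_0$, the time domain ensemble of one student satisfies*
$$
E\epsilon_g(F)\le e_L(P)+\gamma .
$$

*Proof.* All approximations below are uniform in $P$ and $N$. First fix a program and write $u_j=w_j\cdot x$. By (7), $\|w_j\|\le L$. So $u$ lies outside the cube $[-R,R]^L$ with probability at most $L^3/R^2$.

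Multiply $\phi_j$ by a Lipschitz cutoff in $u$ that equals one on $[-R,R]^{j-1}$ and vanishes outside $[-2R,2R]^{j-1}$. Extend the product periodically and take a Fejér mean in $u$. The result is bounded by $L$ and is arbitrarily close to $\phi_j$ on the smaller cube, uniformly in $y$. Taking $R$ large, we approximate $\phi_j$ in $L^2(P)$ by a finite sum
$$
\sum_lf_l(\omega_l\cdot u,y),\qquad f_l(v,y)=\alpha_l(y)\cos v+\beta_l(y)\sin v .
$$
Each $f_l$ is a rule. By (7), $w_j$ is a uniform limit of sums $\sum_lV_{f_l}\big(\sum_{i<j}\omega_{li}w_i\big)$. Lemma 6 and induction show that every $w_j$ is addable.

The same construction approximates $\Psi$ by a trigonometric polynomial. By Chebyshev's inequality, each sine or cosine of $v=\omega_l\cdot u$ is close in $L^2(P)$ to a continuous function of $v$ with compact support. Such a function is a uniform limit of finite combinations of steep sigmoids $g(\lambda v+\theta)$. Hence the prediction of the program is arbitrarily close in $L^2(P)$ to a finite sum
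$$
\sum_kC^0_k\,g(v_k\cdot x+\theta_k).
$$
Here each $v_k$ is a linear combination of the $w_j$. Its coefficients, like $C_k^0$ and $\theta_k$, do not depend on $P$. So each $v_k$ is addable.

Finally, we reduce to finitely many programs. By the Arzelà–Ascoli theorem there is a finite list such that every program is within $\gamma'$ of a listed one, for $u$ in the cube and all $y$. For two such programs, (7) gives
$$
\|w_j-w_j'\|\le\gamma'+2L^{5/2}/R+L\sum_{i<j}\|w_i-w_i'\|.
$$
The $L^2(P)$ distance between their predictions obeys the same bound with $j=L+1$. Choose $R$ large and $\gamma'$ small. Then, for every $P$, some listed program has error at most $e_L(P)+\gamma/3$.

Differences of addable families are addable. So one schedule passes arbitrarily close to all the vectors $v_k$ of all listed programs, one after another. Take a brother at each visit, with the corresponding offset. Let $\Lambda$ bound $\sum_k|C_k^0|$ over the list. With sufficient accuracy, for every $P$ there is an $F_0$ as in Lemma 3 with error at most $e_L(P)+2\gamma/3$. Equation (6) completes the proof. ∎

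Last, we return to the comparison made in [3]. In a space domain ensemble, $K$ students follow the same rule and are combined at one time. Their order parameters are self-averaging [1, 19], and this limits what they can represent.

**Theorem 6.** *Fix a Gaussian teacher, a smooth rule, and numbers $\eta,t,K,c$. Let $K$ students follow the update in (2), on common or independent examples. Let all start from zero, or all from independent $\mathcal N(0,I/N)$ vectors. If $F$ is any $c$-Lipschitz function of their inner products with $x$ at step $\lfloor tN\rfloor$, then*
$$
\liminf_{N\to\infty}E\epsilon_g(F)\ge\epsilon_1 .
$$

*Proof.* Write one student as $r+J_\perp$ with $r\in\mathbb R^M$, and put $s=\|J_\perp\|^2$. Its inner product with $x$ is $u=r\cdot z+\sqrt s\,\xi$, where $\xi$ is standard Gaussian and independent of $(z,y)$. By Gaussian integration by parts, the conditional mean increment of $(r,s)$ is
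$$
\frac1N\Big(\eta E[fz],\ 2\eta sE[\partial_uf]+\eta^2E[f^2]\Big)+O(N^{-3/2}).
$$
The conditional variance is $O((1+s)/N^2)$. Since $f$ is smooth, the expression in parentheses is locally Lipschitz in $(r,s)$, including at $s=0$, and it grows at most linearly.

Stop the process outside a large ball and apply the inequalities of Doob and Gronwall as in Lemma 3. This shows that $(r,s)$ converges in probability to a deterministic path, which is the same for all $K$ students. Let $\bar r$ be its value of $r$ at time $t$. Then $F$ differs from a function of $(\bar r\cdot z,x_\perp)$ by a term whose $L^2$ norm tends to zero in probability. Every such function has error at least $\epsilon_1$. ∎

Averaging the weights of the brothers, as in [4], gives one neuron, so it also has error at least $\epsilon_1$.

For a soft committee machine with $M\ge2$ and nonzero $a_i$, we have $\epsilon_1>\epsilon_{\min}$. Indeed, $\epsilon(\mathbb Rv)$ is continuous on the unit sphere. Also, (11) is not a function of one projection, because its gradients span $\mathbb R^M$. For the noiseless teachers of Theorem 3 with $M\ge2$, the space domain error thus stays above a positive constant while the time domain error can be made arbitrarily small. The factor of two found in [3] becomes unbounded.

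The reason is geometric. Students that share a rule and a time occupy one point of the teacher's subspace. Brothers occupy a curve, and by Lemmas 4 and 5 this curve generically lies on no algebraic cone in $U$.

## 6 Conclusion

For Gaussian inputs and bounded labels that depend on a fixed number of projections, we determined the error that the time domain ensemble of one neuron reaches with $O(N)$ examples under a generic fixed rule. It equals the limit for any fixed number of interacting students with bounded Lipschitz rules and a Lipschitz readout. The ordinary gradient rule reaches the noise level for almost every soft committee machine. With a schedule, one neuron matches every gradient program of fixed size on all distributions with bounded second moment matrix and bounded labels.

We have not bounded the number of brothers, the size of their weights or the constant in $O(N)$, and our constructions may make them very large. Theorem 5 does not cover randomly initialized first layers. How much training time is needed to replace a given width remains open.
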